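# Universal Compression of Patterns with Additive Counters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A constrained pattern compressor, in the sense of Lou and Farnoud, gives equal probability to patterns that agree on a prescribed statistic. They showed that the number of distinct symbols is a poor statistic. That number is an additive counter: a sum, over the symbols, of a function of their multiplicities. We determine what the best $d$ additive counters with polynomially bounded integer increments can achieve. Fix $\eta>0$. For length-$n$ patterns of i.i.d. sources on $k$ symbols, with $dn^\eta\le k\le n/d^2$, the least worst-case redundancy is $\frac k2\ln\frac{n}{kd^2}+O(k)$ nats. Over unrestricted alphabets it is $\Theta(n/d^2)$ for $d\le n^{1/3-\eta}$. These lower bounds hold for every mergeable summary of the same size. The average-case redundancy obeys the first formula with error $O(k\ln\ln n)$ and the second up to a factor $\ln^2n$. For counters, these two losses disappear when $\min(k,n/d^2)\ge n^{5/6}$.**

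## I. Introduction

A universal compressor must code nearly as well as one that knows the source, and the excess code length is its redundancy. When the alphabet is large or unknown, it is useful to code the *pattern* of the data, which records which positions hold equal symbols [1]. Patterns of $n$ i.i.d. symbols have redundancy $n^{1/3}$ up to logarithmic factors, whatever the alphabet [2]. The probability of a pattern depends only on its *profile*, which lists how many symbols occur once, twice, and so on.

Motivated by data deduplication, Lou and Farnoud [3] studied compressors that see only a statistic of the pattern. When the statistic is the number of distinct symbols, they proved a redundancy of $\Omega(n\ln\min(k,n/\ln n))$ for alphabet size $k$. They attributed this to how little that number says about the profile, and asked for better constraints.

The number of distinct symbols is one linear measurement of the profile. We ask how far the redundancy can be reduced with $d$ such measurements, chosen as well as possible. We call them *counters*. A deduplication system that stores reference counts can update a counter whenever a chunk arrives. If its index is divided among several nodes, it can add the nodes' counters. Here $d$ measures what the compressor sees, as in [3]. It does not measure total memory or running time.

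For $dn^\eta\le k\le n/d^2$, we show that the least worst-case redundancy is
$$\frac k2\ln\frac{n}{kd^2}+O(k).$$
At $d=1$ this is the redundancy of coding the sequence itself [4]. As $d$ approaches $k$, the formula approaches $\frac k2\ln(n/k^3)$, the form of the lower bounds for unconstrained pattern compressors [5], [6]. For larger alphabets the answer is $\Theta(n/d^2)$, provided $d\le n^{1/3-\eta}$. Theorem 2 gives the full statement, including the average case.

We know of no earlier pattern redundancy bound in terms of the number of statistics. The closest results concern particular compressors: those of [3], and the Pitman–Yor estimator, whose redundancy is $\Theta(n)$ [7]. Streaming estimation of the profile [8] is a different problem, since a constrained compressor pays for all patterns that share its statistic.

Several of our tools have precedents. The exchange argument in Theorem 3 adapts the integer Carathéodory bound of Eisenbrand and Shmonin [9]. Theorem 5 is related to the fact that a $d$-dimensional exponential family on $N$ points is at divergence at least $\ln(N/(d+1))$ from some distribution [10]. It also uses the kernel lattice of a sketch, as in [11]. Poissonization and quantization of probabilities, used in Lemma 7, appear in [2], and related bounds for low-rank permanents appear in [12].

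## II. Preliminaries and Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $n$ is sufficiently large. Implied constants are absolute unless they carry a subscript.

### A. Patterns and profiles

The pattern $\Psi(y^n)$ of a sequence replaces each symbol by its rank in order of first appearance. Let $\Psi^n_{\le k}$ be the set of length-$n$ patterns with at most $k$ distinct symbols. We allow $k=\infty$, which stands for all finite alphabets.

If $\psi$ has multiplicities $n_1,\dots,n_N$, its profile $\varphi$ is given by $\varphi_j=|\{i:n_i=j\}|$. The *length* of a profile is $\sum_jj\varphi_j$. The number of patterns with a given profile of length $n$ is
$$M(\varphi)=\frac{n!}{\prod_j(j!)^{\varphi_j}\varphi_j!}.\tag{1}$$
An i.i.d. source gives all of them the same probability. There are at most $e^{\pi\sqrt{2n/3}}$ profiles of length $n$ [1].

For a vector $x$ of counts with sum $n$, write $\operatorname{mult}(x)=n!/\prod_ix_i!$. We use the bounds $\sqrt{2\pi j}\,(j/e)^j\le j!\le e\sqrt j\,(j/e)^j$. We also use that an integer random variable of variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$.

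### B. Redundancy under a constraint

A compressor is a nonnegative function $q$ on $\Psi^n_{\le k}$ with sum at most one. It *obeys* a statistic $T$ if $q(\psi)$ depends only on $T(\psi)$. Following [3], define
$$\hat R(T)=\inf_q\sup_p\max_\psi\ln\frac{p(\psi)}{q(\psi)},\qquad \bar R(T)=\inf_q\sup_pD(p\|q).$$
Here $q$ obeys $T$, and $p$ ranges over the pattern distributions of i.i.d. sources on at most $k$ symbols. Both quantities are nondecreasing in $k$, and $0\le\bar R(T)\le\hat R(T)$.

Let $\hat p(\psi)=\sup_pp(\psi)$. The *class* $C(\psi)$ is the set of patterns in $\Psi^n_{\le k}$ with the same statistic as $\psi$. The following is a form of [3, Lemma 1].

**Lemma 1.** *If $T$ has $Z$ classes and $S=\max_\psi\ln(|C(\psi)|\hat p(\psi))$, then $S\le\hat R(T)\le S+\ln Z$.*

*Proof:* Every compressor obeying $T$ has $q(\psi)\le1/|C(\psi)|$. The compressor $q(\psi)=1/(Z|C(\psi)|)$ obeys $T$. ∎

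## III. Constraints Defined by Counters

Limiting only the number of classes has little effect. The statistic $\lfloor\ln\hat p(\psi)\rfloor$ has $O(n\ln n)$ classes and costs at most one nat more than having no constraint. We therefore restrict how the statistic is formed.

A *counter* is a statistic $\sum_jf(j)\varphi_j$, where $f:[n]\to\mathbb Z$ and $|f(j)|\le n^2$. Any other fixed polynomial bound on $f$ changes the number of counters needed by only a constant factor, as one can split $f$ into digits. Let $\hat R_d$ and $\bar R_d$ be the minima of $\hat R(T)$ and $\bar R(T)$ over all $d$-tuples $T$ of counters.

More generally, a *mergeable summary* (cf. [13]) is a function $T$ on profiles of length at most $n$ such that $T(u)$ and $T(v)$ determine $T(u+v)$ whenever $u+v$ has length at most $n$. A $d$-tuple of counters is a mergeable summary with at most $(2n^3+1)^d\le n^{4d}$ values.

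**Theorem 2.** *Fix $\eta>0$. Let*
$$K=\min\Big(k,\frac n{d^2}\Big),\qquad\Lambda=\ln\frac n{Kd^2},$$
*and suppose that $K\ge dn^\eta$. Then, as $n\to\infty$:*

*(a) $\hat R_d=\frac12K\Lambda+O_\eta(K)$ and $\hat R_d=\Theta_\eta(K(1+\Lambda))$.*

*(b) $\bar R_d=\frac12K\Lambda+O_\eta(K\ln\ln n)$ and $\bar R_d=\Omega_\eta(K/\ln^2n)$.*

*(c) If $K\ge n^{5/6}$, both estimates in (a) also hold for $\bar R_d$.*

*The lower bounds in (a) and (b) hold for every mergeable summary with at most $n^{4d}$ values.*

In particular, over unrestricted alphabets, the per-symbol redundancy can vanish, in either sense, if and only if $d\to\infty$. Theorem 2 is derived at the end of Section V.

## IV. Lower Bounds on Pattern Redundancies

A multiplicity near $r$ can take about $r$ values, while a symbol of known probability has a multiplicity that fluctuates by about $\sqrt r$. We show that a small summary confuses data whose multiplicities cluster around $m$ levels with data whose multiplicities are spread out. The cost is about $\ln(r/(m\sqrt r))$ per distinct symbol.

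### A. Mergeable summaries

In this subsection, $T$ is a mergeable summary with at most $e^B$ values, and
$$B\ge\ln n,\qquad B\ln n\le k\le n/4.\tag{2}$$
Let $T^*(u)$ consist of $T(u)$ and the three sums $\sum_ju_j$, $\sum_jju_j$ and $\sum_j\lfloor\ln j!\rfloor u_j$. Then $T^*$ is mergeable and has at most $e^b$ values, where $b=B+4\ln(n+1)\le9B$.

**Theorem 3.** *Under (2),*
$$\hat R(T)\ge\frac k2\ln\frac nk-k\ln\frac{B}{\ln(k/B)}-O(k).$$

*Proof:* Put $\kappa=k-1$, $r=\lfloor n/(4\kappa)\rfloor$ and $J=\{r,\dots,2r-1\}$. Each $x\in J^\kappa$ has a profile. Let $A$ be a largest subset of $J^\kappa$ on which $T^*$ is constant, so that $|A|\ge r^\kappa e^{-b}$.

All $x\in A$ have the same sum. Complete each of them with the same extra multiplicity $x_0=n-\sum_{i\ge1}x_i\ge n/2$. By mergeability, all patterns with these multiplicities lie in one class $C$.

Choose $x^*\in A$ whose profile $\varphi$, not counting $x_0$, maximizes $\sum_j\varphi_j^2$. List its entries as $\varphi_{(1)}\ge\varphi_{(2)}\ge\cdots$. We claim that
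$$(\varphi_{(i)}+1)^i\le e^b\quad\text{for every }i.\tag{3}$$
Otherwise there are distinct profiles $u,v$, supported on the $i$ most frequent values and with entries at most $\varphi_{(i)}$, such that $T^*(u)=T^*(v)$. Then $\varphi-u+v$ and $\varphi-v+u$ are both profiles of vectors in $A$. Their average is $\varphi$, so one of them has a larger sum of squares. This contradiction proves (3).

Let $L=\kappa/b$ and $m=\lceil2b/\ln L\rceil=O(B/\ln(k/B))$. By (3), $\varphi$ has at most $2b$ nonzero entries, and $\varphi_{(i)}\le\sqrt L$ for $i>m$. The entries after the $m$-th thus carry a fraction at most $2/\sqrt L$ of the total $\kappa$. Compare $\varphi/\kappa$ with the subprobability that gives $1/(2m)$ to each of the first $m$ entries and $1/(4b)$ to each other nonzero entry. This gives
$$H(\varphi/\kappa)\le\ln(2m)+\frac{2\ln\ln L}{\sqrt L}=\ln m+O(1).$$
Hence $\sum_j\ln\varphi_j!\ge\kappa\ln(\kappa/m)-O(\kappa)$.

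Let $\psi^*$ have multiplicities $(x_0,x^*)$, and take the source whose probabilities are these multiplicities divided by $n$. Permuting symbols of equal multiplicity preserves the pattern and the probability. With $x_0^*=x_0$, Stirling's bounds give
$$\hat p(\psi^*)\ge\prod_j\varphi_j!\prod_{i=0}^\kappa\Big(\frac{x_i^*}n\Big)^{x_i^*}\ge\frac{e^{-k}(2r)^{-\kappa/2}\prod_j\varphi_j!}{\operatorname{mult}(x_0,x^*)}.$$

The last coordinate of $T^*$ ensures that $\operatorname{mult}(x_0,x)\ge e^{-\kappa}\operatorname{mult}(x_0,x^*)$ for all $x\in A$. A pattern comes from at most $k!$ sequences over $k$ symbols, so
$$|C|\ge r^\kappa e^{-b-\kappa}\operatorname{mult}(x_0,x^*)/k!.$$
Lemma 1 now gives $\hat R(T)\ge\kappa\ln(\sqrt r/m)-O(k)$. Replacing $\kappa$ by $k$ costs $O(\ln n)=O(k)$. ∎

The pattern $\psi^*$ need not be typical of any source, so the average case needs a different argument.

**Theorem 4.** *Under (2), $\bar R(T)\ge\frac k2\ln\frac n{kB^2}-O(k)$.*

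*Proof:* Put $m=\lceil b\rceil$, $s=\lfloor(k-1)/m\rfloor$, $\kappa=ms$ and $r=n/(4\kappa)$. We may assume $r\ge m^2$, since otherwise the bound is trivial.

Draw $\lambda_1,\dots,\lambda_m$ independently and uniformly from $[r,2r]$. The source has symbols $(t,a)\in[s]\times[m]$ of probability $\lambda_a/n$, and one more symbol that takes the remaining probability. Let $Y$ be a sample of length $n$ and $X$ its vector of counts. Let $X_t=(X_{t,a})_{a\in[m]}$ be the $t$-th row.

Enlarging the range of integration of $\lambda/n$ to the whole simplex and applying Dirichlet's integral, we get
$$\Pr(X_t=x)\le\Big(\frac nr\Big)^m\frac{n!}{(n+m)!}\le r^{-m}.$$
Thus $H(X_t)\ge m\ln r$.

Let $S_t$ be the value of $T^*$ on the profile of $X_t$. Given $S_1,\dots,S_s$, draw new rows $X_t'$ independently, each from the conditional law of $X_t$ given $S_t$ alone. Row sums are preserved, so we can keep the count of the extra symbol. Let $Y'$ be uniform among the sequences with the resulting counts $X'$.

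By mergeability, $q(\Psi(Y'))=q(\Psi(Y))$ for every $q$ obeying $T$. Each $X_t'$ has the law of $X_t$, so
$$E\ln\operatorname{mult}(X')=E\ln\operatorname{mult}(X)=:U.$$
Moreover,
$$H(X')\ge\sum_tH(X_t\mid S_t)\ge s(m\ln r-b)\ge\kappa\ln r-\kappa.$$
It follows that
$$E\ln\frac1{q(\Psi(Y))}\ge H(\Psi(Y'))\ge U+\kappa\ln r-\kappa-\ln(\kappa+1)!.\tag{4}$$

We next bound the entropy of the source. Given $\lambda$, each $X_{t,a}$ has variance at most $2r$, so $H(Y\mid\lambda)\le U+\frac\kappa2\ln r+O(\kappa)$. Since $r\ge\ln^2n$, all $\kappa$ symbols $(t,a)$ appear except with probability at most $\kappa e^{-r}\le1/n$. When they all appear, permuting $t$ separately for each $a$ gives $(s!)^m$ equally likely sequences with the same pattern. Therefore
$$H(\Psi(Y)\mid\lambda)\le U+\frac\kappa2\ln r-\kappa\ln s+O(\kappa).\tag{5}$$

Subtracting (5) from (4) shows that the mean over $\lambda$ of $D(p_\lambda\|q)$ is at least $\kappa\ln(\sqrt r/m)-O(\kappa)$. Finally, $k-\kappa\le m$ and $m\ln n=O(k)$. ∎

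### B. Counters over large alphabets

For counters and large $k$, we can replace $B$ by $d$ in Theorem 4.

**Theorem 5.** *If $n^{4/5}\le k\le n/4$, then $\bar R_d\ge\frac k2\ln\frac n{kd^2}-O(k)$.*

*Proof:* Fix counters $f_1,\dots,f_d$. Let $\kappa$, $r$ and $J$ be as in the proof of Theorem 3, so that $r\le n^{1/5}$. Put $L=\lfloor n^{1/10}\rfloor$.

*The kernel.* Let $V\subseteq\mathbb R^J$ be spanned by the integer vectors $w$ with $\|w\|_\infty\le L$ that satisfy
$$\sum_jw_j=\sum_jjw_j=\sum_jf_a(j)w_j=0,\qquad a\in[d].$$
Let $D$ be its codimension. Some set $I$ of $D$ coordinates has $\mathbb R^I\cap V=\{0\}$. The vectors in $\{0,\dots,L\}^I$ then give distinct values to these $d+2$ sums. Hence $(L+1)^D\le(2n^3+1)^{d+2}$, and $D=O(d)$. By rounding coefficients in a basis of the spanning vectors, every point of $V$ is within $rL$, in sup norm, of an integer point of $V$.

*Two mixtures.* Let $\beta_\lambda$ be the binomial law with parameters $n$ and $\lambda/n$. Let $\nu$ be its average over uniform $\lambda\in[r,2r]$. Then
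$$\Omega(1/r)\le\nu_j\le1/r\quad(j\in J),\qquad\nu(J)\ge1-O(r^{-1/2}).$$
The upper bound is the beta integral. The lower bound holds because $\beta_\lambda(j)=\Omega(r^{-1/2})$ when $|\lambda-j|\le\sqrt r$. The estimate of $\nu(J)$ follows by integrating Chebyshev's inequality over $\lambda$.

By Carathéodory's theorem in $\mathbb R^{D+1}$, there is a distribution $\pi$ on at most $D+2$ points of $[r,2r]$ whose mixture $\mu=\int\beta_\lambda\,d\pi$ satisfies
$$(\nu-\mu)|_J\in V,\qquad\sum_{j\in J}(\nu_j-\mu_j)\ln j!=0.$$
In particular, $\mu(J)=\nu(J)$. Also $H(\mu)\le\ln(d\sqrt r)+O(1)$. Fix an integer point $w\in V$ within $rL$ of $\kappa(\nu-\mu)|_J$.

*The source.* Draw $\lambda_1,\dots,\lambda_\kappa$ independently from $\pi$. Give symbol $i$ probability $\lambda_i/n$, and give the rest to symbol $0$. To generate the sample, assign to each $i\ge1$ its own subinterval of $[0,1]$ of length $2r/n$, and draw $n$ uniform points. A point produces $i$ if it lies in the initial part of length $\lambda_i/n$ of that subinterval. All other points produce $0$.

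Each entry $\varphi_j$ of the sample profile is then a function of $n+\kappa$ independent variables, each of which changes it by at most $2$. By the bounded differences inequality, with probability at least $1-1/n$,
$$|\varphi_j-\kappa\mu_j|\le n^{0.55}\quad\text{for all }j\in J.$$

On this event, put $\varphi'=\varphi+w$. For $j\in J$ we have $\varphi'_j=\kappa\nu_j+O(n^{0.55})$, which is positive because $\kappa\nu_j=\Omega(n^{0.6})$. Thus $\varphi'$ is a profile with the same length, number of symbols and counters as $\varphi$. By (1),
$$\ln\frac{M(\varphi')}{M(\varphi)}=\sum_{j\in J}(\ln\varphi_j!-\ln\varphi'_j!)-\sum_{j\in J}w_j\ln j!.$$
The last sum is $O(r^3L\ln n)=o(k)$. Stirling's formula evaluates the first with error $O(rn^{0.55}\ln n)=o(k)$. Hence
$$\begin{aligned}\ln\frac{M(\varphi')}{M(\varphi)}&=\kappa\sum_{j\in J}(\mu_j\ln\mu_j-\nu_j\ln\nu_j)+o(k)\\&\ge\kappa\big(\nu(J)\ln r-H(\mu)\big)-o(k)\ge\kappa\ln\frac{\sqrt r}d-O(k).\end{aligned}$$

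For every source, the pattern entropy is at most $E\ln M(\varphi)+O(\sqrt n)$. So every $q$ obeying the counters has
$$D(p\|q)\ge E\ln\frac{|C(\psi)|}{M(\varphi)}-O(\sqrt n).$$
The logarithm is always nonnegative, and $|C(\psi)|\ge M(\varphi')$ on the event above. Averaging over the $\lambda_i$ completes the proof. ∎

## V. A Compressor with Matching Redundancy

**Theorem 6.** *For every $k$ and $1\le d\le\sqrt n$, with $K$ and $\Lambda$ as in Theorem 2,*
$$\hat R_d\le\tfrac12K\Lambda+O(K+d\ln^2n).$$

We first bound the source by a product over multiplicities. We then approximate that product by one that a few counters determine. For positive $\rho_1,\dots,\rho_n$, define
$$G_\rho(\psi)=\frac{e^{-\sum_j\rho_j}}{n!}\prod_{i=1}^Nn_i!\,\rho_{n_i}.$$
By (1), $M(\varphi)G_\rho(\psi)$ is the probability that independent Poisson variables with means $\rho_j$ equal $\varphi_j$. Therefore
$$\sum_\psi G_\rho(\psi)\le1.\tag{6}$$
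Fix an integer $1\le h\le\sqrt n$ and put $K_h=\min(k,n/h^2)$.

**Lemma 7.** *For every source $p$ and pattern $\psi$, there are at most $k$ positive numbers $\lambda_a$, with sum at most $2n$, such that*
$$\rho_j=\sum_a\frac{e^{-\lambda_a}\lambda_a^j}{j!}\tag{7}$$
*satisfies $p(\psi)\le e^{O(K_h+h\ln^2n)}G_\rho(\psi)$.*

*Proof:* Let $F(\lambda)=\sum_\sigma\prod_i\lambda_{\sigma(i)}^{n_i}$, summed over injections from $[N]$ to the support of the source. With $\lambda_a=np_a$, we have $p(\psi)=F(\lambda)/n^n$. We form groups of symbols with equal $\lambda_a$.

If $k\le n/h^2$, make each symbol its own group.

Otherwise, leave the symbols with $\lambda_a<1/n$ ungrouped. Sort the others, of which there are at most $n^2$, by $\ln\lambda_a$ into $O(h\ln n)$ intervals of length $1/h$. Let each such $\ln\lambda_a$ vary in its interval, keeping the sum within each interval fixed. Since $F$ is convex in the $\ln\lambda_a$, it is maximized at a vertex of this polytope. Move to that vertex. There, each interval contains at most three distinct values, which define the groups. By Hoeffding's lemma and Jensen's inequality, $\sum_a\lambda_a$ grows by a factor of at most $e^{1/(8h^2)}$.

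In both cases $\sum_a\lambda_a\le n+K_h$, and the group sizes $s_g$ satisfy $\sum_g\ln(e\sqrt{s_g})=O(K_h+h\ln^2n)$.

A group of $s$ symbols with value $\lambda$ receives $t$ specified indices in $s!/(s-t)!$ ways if $t\le s$, and in no way otherwise. Applying $z^{s-t}/(s-t)!\le e^z$ with $z=se^{-\lambda}$ gives
$$\frac{s!}{(s-t)!}\le e\sqrt s\,(se^{-\lambda})^t\,e^{s(\lambda-1+e^{-\lambda})}.$$
For ungrouped symbols, drop injectivity and use $\lambda^{n_i}\le e^{1/n}e^{-\lambda}\lambda^{n_i}$ and $\lambda-1+e^{-\lambda}\ge0$. Summing over all assignments, we obtain
$$F(\lambda)\le e\prod_g(e\sqrt{s_g})\,\exp\Big(\sum_a(\lambda_a-1+e^{-\lambda_a})\Big)\prod_in_i!\,\rho_{n_i}.$$
The lemma follows from $\sum_a(1-e^{-\lambda_a})\ge\sum_j\rho_j$ and $n!\,e^n/n^n\le e\sqrt n$. ∎

**Lemma 8.** *There is a partition of $[h^2]$ into $O(h)$ intervals with the following property. For every $\rho$ of the form (7), there are $\rho_j'\ge\rho_j$, $j\le h^2$, such that $\ln(j!\rho'_j)$ is a polynomial of degree at most two on each interval, and*
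$$\sum_{j\le h^2}(\rho_j'-\rho_j)=O\Big(\sum_a\min(1,\lambda_a/h^2)\Big).$$

*Proof:* Put $w_j=(j/h^2)^{1/3}\sqrt j$. Form intervals from left to right, truncating the last at $h^2$. The interval starting at $j$ is $\{j\}$ if $j<144$, and $\{j,\dots,j+\lfloor w_j\rfloor\}$ otherwise. Each untruncated interval of the second kind has $\sum_i1/w_i\ge1/2$, while $\sum_{i\le h^2}1/w_i\le6h$. So there are $O(h)$ intervals. On singletons, set $\rho'=\rho$.

We need the following fact. If $Z$ is a finitely supported random variable and $\xi=E|Z|^3e^{|Z|}$, there is a polynomial $Q$ of degree at most two with
$$0\le e^{Q(t)}-Ee^{tZ}\le O(\xi),\qquad0\le t\le1.\tag{8}$$
Note that $Ee^{tZ}\le e+\xi$. If $\xi>1$, take $Q=\ln(e+\xi)$. If $\xi\le1$, then $E|Z|\le1$, so $Ee^{tZ}\ge1/e$. The third derivative of $\ln Ee^{tZ}$ is the third central moment of the tilted law, so its absolute value is at most $8e\xi$. The second-order Taylor polynomial at zero, plus $4\xi$, then satisfies (8).

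Consider a nonsingleton interval starting at $j$. Let $Z$ equal $w_j\ln(\lambda_a/j)$ with probability $P_a/\rho_j$, where $P_a=e^{-\lambda_a}\lambda_a^j/j!$. For $i=j+tw_j$ in the interval,
$$\rho_i=\gamma_i\,\rho_j\,Ee^{tZ},\qquad\gamma_i=\frac{j!\,j^{i-j}}{i!}\le1.$$
Set $\rho_i'=\gamma_i\rho_je^{Q(t)}$. This has the required form, and the excess $\sum_i(\rho'_i-\rho_i)$ over the interval is $O(w_j\rho_j\xi)$.

We bound the contribution of one symbol with value $\lambda$. Put
$$\Delta_j=\lambda-j+j\ln(j/\lambda),\qquad z=\sqrt j\,|\ln(\lambda/j)|.$$
Then $P_a\le j^{-1/2}e^{-\Delta_j}$. The inequality $e^y-1-y\ge\frac13\min(y^2,|y|)$ gives $\Delta_j\ge\frac13\min(z^2,\sqrt j\,z)$. As $j\ge144$, it follows that $z^3e^z=O(e^{\Delta_j/2})$. The symbol's value of $|Z|$ is $(j/h^2)^{1/3}z\le z$. Its total contribution to the excess is therefore
$$O\Big(h^{-2}\sum_jw_j\sqrt j\,e^{-\Delta_j/2}\Big),\tag{9}$$
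where $j$ runs over the left endpoints of the nonsingleton intervals.

If $\lambda<1$, then $e^{-\Delta_j/2}\le\lambda(e/j)^{j/2}$, and the sum in (9) is $O(\lambda)$.

If $\lambda\ge1$, use $\Delta_j\ge(\sqrt j-\sqrt\lambda)^2$. Before truncation, each interval has more than $w_j$ points $i$, all with $0\le\sqrt i-\sqrt j\le\frac12$. So the sum in (9) is
$$O\Big(\sum_{i\le2h^2}\sqrt i\,e^{-(\sqrt i-\sqrt\lambda)^2/4}\Big)=O(\min(\lambda,h^2)).$$
Summing over the symbols proves the lemma. ∎

*Proof of Theorem 6:* Put $r=n/K_h\ge h^2$. Let $z_\ell=h+\sqrt r\,\ell/(h-\ell)$ for $0\le\ell<h$, and $z_h=\infty$. Divide the multiplicities above $h^2$ into bins
$$E_\ell=\{j\le n:z_\ell<\sqrt j\le z_{\ell+1}\},$$
ignoring empty bins. We use the following counters:

- $1$, $j$ and $j^2$, restricted to each interval of Lemma 8;
- the indicator of each bin $E_\ell$;
- $j$ and $\lfloor\ln(j!/\sqrt j)\rfloor$, restricted to $j>h^2$.

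Their number is at most $c_0h$ for an absolute constant $c_0$.

Fix $p$ and $\psi$, and take $\rho$ from Lemma 7. For $j\le h^2$, take $\rho'_j$ from Lemma 8. The total excess there is $O(K_h)$. For $j\in E_\ell$, set
$$\rho_j'=\frac h{\sqrt r}\,A_\ell\,j^{-1/2}e^{-j/r},\qquad A_\ell=\max_{i\in E_\ell}\sqrt i\,\rho_i.$$

We claim that $\sum_\ell A_\ell=O(K_h)$. A symbol with value $\lambda$ contributes at most $e^{-(\sqrt i-\sqrt\lambda)^2}$ to $\sqrt i\,\rho_i$. Since $z_{\ell+1}-z_\ell\ge1$, it contributes $O(1)$ to $\sum_\ell A_\ell$. Only $O(K_h)$ symbols have $\lambda\ge h^2/4$. Each of the others contributes at most $\sum_{i>h^2}(e\lambda/i)^i=O(\lambda/h^2)$, and these contributions also total $O(K_h)$. This proves the claim.

Substitute $u=(\sqrt j-h)/\sqrt r$ and use $e^{-u^2}=O((1+u)^{-2})$. Comparison with an integral gives $\sum_{j\in E_\ell}j^{-1/2}e^{-j/r}=O(\sqrt r/h)$. Hence $\sum_{j>h^2}\rho_j'=O(K_h)$.

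For $j>h^2$ we have $\rho_j\le(\sqrt r/h)e^{j/r}\rho_j'$. At most $K_h$ multiplicities exceed $h^2$, and their sum is at most $n=rK_h$. Consequently,
$$G_\rho(\psi)\le\exp\Big(K_h\ln\frac{\sqrt r}h+O(K_h)\Big)G_{\rho'}(\psi).$$

The counters determine $\ln G_{\rho'}$ up to the rounding in the last counter. Thus $G_{\rho'}(\psi')\ge e^{-K_h}G_{\rho'}(\psi)$ for all $\psi'\in C(\psi)$. By (6), $|C(\psi)|G_{\rho'}(\psi)\le e^{K_h}$. There are $n^{O(h)}$ classes, so Lemmas 1 and 7 give
$$\hat R(T)\le\frac{K_h}2\ln\frac n{K_hh^2}+O(K_h+h\ln^2n).\tag{10}$$
For $d\ge c_0$, take $h=\lfloor d/c_0\rfloor$. Replacing $h$ by $d$ changes the main term by $O(K)$.

For $d<c_0$, one counter suffices. Take $h=1$, define $\rho_j'=K_1(jr)^{-1/2}e^{-j/r}$ for all $j$, and use $f(j)=\lfloor\ln(j!\rho_j')\rfloor$. Then $\sum_j\rho_j'\le\sqrt\pi K_1$. Since $\rho_j\le\min(k/\sqrt j,\,2n/j)$, we have $\rho_j\le2\sqrt r\,e^{j/r}\rho_j'$. A pattern has at most $K_1$ distinct symbols, so the same argument gives (10). ∎

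*Proof of Theorem 2:* Theorem 6 gives all the upper bounds, because $d\ln^2n=o(K)$.

For the lower bounds, put $B=4d\ln n$. By monotonicity, we may reduce the alphabet size to any integer $k'\le\min(K,n/4)$. If $k'\ge K/\ln^3n$, then (2) holds for $k'$, and $B/\ln(k'/B)=O_\eta(d)$. Theorems 3 and 4 give
$$\hat R(T)\ge\frac{k'}2\ln\frac n{k'd^2}-O_\eta(k'),\qquad\bar R(T)\ge\frac{k'}2\ln\frac n{k'd^2\ln^2n}-O(k').$$

Taking $k'=\lfloor\min(K,n/4)\rfloor$ gives the first estimates in (a) and (b). Now let $\epsilon>0$ be a small constant depending on $\eta$. Taking $k'=\lfloor\epsilon K\rfloor$ gives $\hat R(T)=\Omega_\eta(K)$, which completes (a). Taking $k'=\lfloor\epsilon K/\ln^2n\rfloor$ completes (b).

If $K\ge n^{5/6}$, both values of $k'$ used for (a) are at least $n^{4/5}$. Theorem 5 then gives (c). ∎

## VI. Conclusion

The large redundancy found in [3] comes from the choice of counter. For $k\le n$, a different single counter already gives $\frac k2\ln(n/k)+O(k+\ln^2n)$. In the range of Theorem 2, further counters help at the rate given there, and no mergeable summary of the same size improves the worst-case redundancy by more than $O_\eta(K)$. Over unrestricted alphabets, Theorems 2 and 6 show that reaching the unconstrained redundancy $n^{1/3+o(1)}$ requires at least $n^{1/3-o(1)}$ counters, and that $\lceil n^{1/3}\rceil$ suffice.

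Two questions remain. We have not removed the logarithmic losses from the average-case lower bound when $K<n^{5/6}$. Also, the compressor of Section V codes whole blocks by enumerating classes, and we do not know whether it has an efficient sequential counterpart.

## References

[1] A. Orlitsky, N. P. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inf. Theory*, vol. 50, no. 7, 2004.

[2] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Tight bounds for universal compression of large alphabets," in *Proc. IEEE ISIT*, 2013.

[3] H. Lou and F. Farnoud, "Universal compression of large alphabets with constrained compressors," in *Proc. IEEE ISIT*, 2022.

[4] A. Orlitsky and N. P. Santhanam, "Speaking of infinity," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, 2004.

[5] J. Åberg, Y. M. Shtarkov, and B. J. M. Smeets, "Multialphabet coding with separate alphabet description," in *Proc. Compression and Complexity of Sequences*, 1997.

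[6] G. I. Shamir, "Universal lossless compression with unknown alphabets—the average case," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, 2006.

[7] N. P. Santhanam, A. D. Sarwate, and J. O. Woo, "Redundancy of exchangeable estimators," arXiv:1407.5383, 2014.

[8] J. Y. Chen, P. Indyk, and D. P. Woodruff, "Space-optimal profile estimation in data streams with applications to symmetric functions," arXiv:2311.17868, 2023.

[9] F. Eisenbrand and G. Shmonin, "Carathéodory bounds for integer cones," *Oper. Res. Lett.*, vol. 34, no. 5, 2006.

[10] J. Rauh, "Optimally approximating exponential families," arXiv:1111.0483, 2011.

[11] Y. Li, H. L. Nguyen, and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," in *Proc. ACM STOC*, 2014.

[12] N. Anari, M. Charikar, K. Shiragur, and A. Sidford, "The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood," in *Proc. COLT*, 2021.

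[13] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, "Mergeable summaries," *ACM Trans. Database Syst.*, vol. 38, no. 4, 2013.
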